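# Event-Recording Automata with the Fewest Locations for a Given Untimed Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TL\* algorithm learns an event-recording automaton (ERA) by first learning a DFA for its untimed language. We ask what this DFA reveals about the size of the ERA: given a regular language $U$, what is the least number $\mathrm{loc}(U)$ of locations of an ERA whose untimed language is $U$? We characterize this number exactly, over every alphabet with at least two letters and with no bound on the constants in guards. It depends only on how blocks of a repeated letter can be pumped, and a deterministic ERA attains it. In particular, two locations suffice for every star-free language. We give an algorithm that constructs an optimal ERA. Given an $N$-state DFA, deciding $\mathrm{loc}(U)\le m$ takes polynomial time for $m\le2$ and is EXPSPACE-complete for each fixed $m\ge3$. Even approximating $\mathrm{loc}(U)$ within a factor $N^{1/2-\varepsilon}$ is EXPSPACE-hard.

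## 1 Introduction

Learning a model of a real-time system means discovering both the order of its events and their timing. Event-recording automata [3] are convenient for this task. They are the timed automata [2] in which each event has one clock, reset exactly when that event occurs.

Grinchtein et al. [7] extended Angluin's L\* algorithm [4] to ERAs. Lin et al. [9] then proposed TL\*, which treats order and timing separately. Its first phase learns the minimal DFA of the untimed language, and its second phase adds guards and further locations. This design treats every state found in the first phase as necessary. However, clocks can remember things too, so a timed model may not need all of these states.

Earlier work on minimality fixes the *timed* language. For instance, Majumdar et al. [11] learn a deterministic ERA with the fewest locations for a given timed language and a given maximal constant. Timed automata are known to describe finite-state behaviour succinctly [5], and locations can be simulated by additional clocks [1]. The latter technique is unavailable here, because the alphabet of an ERA fixes its clocks and their resets. Without clocks, finding a smallest NFA equivalent to a given DFA is PSPACE-complete [8]. To our knowledge, the smallest ERA with a given untimed language has not been studied. As the constants are unbounded, it is not evident that its size is computable.

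In this work, we determine that size, which is the best lower bound on the target that can be inferred from the first phase of TL\*.

- We characterize $\mathrm{loc}(U)$ by a pumping condition and construct an optimal deterministic ERA (Theorem 1). The value is at most one more than the length of the longest one-letter cycle of the minimal DFA (Corollary 1).
- We show that deciding $\mathrm{loc}(U)\le m$ is in polynomial time for $m\le2$ (Theorem 2) and EXPSPACE-complete for each $m\ge3$. Approximation is also EXPSPACE-hard (Theorem 3).
- We show that optimal ERAs sometimes need exponentially large constants (Corollary 2).

Section 2 fixes notation. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 concludes.

## 2 Preliminaries

Section 2.1 recalls ERAs, and Section 2.2 defines the pumping condition. Throughout, $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$, and $\lambda$ is the empty word.

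### 2.1 Event-Recording Automata and Their Untimed Languages

A *timed word* is a sequence $(a_1,t_1)\cdots(a_n,t_n)$ with $a_i\in\Sigma$ and real times $0\le t_1\le\dots\le t_n$. Each letter $a$ has a clock $x_a$. As in [9], all clocks start at 0, and $x_a$ is reset after each $a$ is read. A *guard* is a conjunction of constraints $x_a\sim n$ with $n\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$.

**Definition 1.** An *ERA* $\mathcal A$ has a finite set $L$ of locations, an initial location, a set $L^f\subseteq L$ of accepting locations, and finitely many transitions $(l,a,g,l')$. Such a transition can read $a$ when the clock values before the reset satisfy the guard $g$. The ERA is *deterministic* if distinct transitions with the same source and letter have disjoint guards. Erasing the times from its accepted timed words gives $\mathit{Untime}(\mathcal A)$. For a regular language $U\subseteq\Sigma^*$, let $\mathrm{loc}(U)$ be the least number of locations of an ERA over $\Sigma$, deterministic or not, with $\mathit{Untime}(\mathcal A)=U$.

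We do not require ERAs to be complete. Completing one adds at most one location.

For $K\in\mathbb N$, a *$K$-cell* is a set of valuations obtained by choosing, for each clock, one of the intervals $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. Every cell is a guard. Let $K$ bound the constants of $\mathcal A$. Two valuations lie in the same *region* if they lie in the same $K$-cell and order the fractional parts of the clocks of value at most $K$ in the same way.

The *region automaton* is the NFA whose states are pairs $(l,R)$ of a location and a region. It has an $a$-transition from $(l,R)$ to $(l',R')$ if a delay followed by an $a$-transition from $l$ to $l'$ leads from some valuation in $R$ to one in $R'$. It starts in the initial location with all clocks zero and accepts when $l\in L^f$. Its language is $\mathit{Untime}(\mathcal A)$ [2].

### 2.2 Pumping Blocks of Letters

Fix a complete DFA $M=(Q,\Sigma,\cdot,q_0,F)$ for $U$ with $N$ states. We extend the action $q\cdot w$ to sets of states and sets of words. Since $M$ is itself an ERA, $\mathrm{loc}(U)\le N$.

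A *one-letter cycle* is a simple cycle whose transitions all carry the same letter. For $n\ge N$, the state $q\cdot a^n$ lies on such a cycle. Hence, for $n\ge N$, $c\ge1$ and $S\subseteq Q$,

$$q\cdot a^{n+N!}=q\cdot a^n,\qquad S\cdot a^{n+c}(a^c)^*=S\cdot a^n(a^c)^*.\tag{1}$$

Every word factors uniquely into *blocks* as $w=a_1^{n_1}\cdots a_r^{n_r}$, where $n_i\ge1$ and $a_i\ne a_{i+1}$. Block $i$ is *long* if $n_i\ge N$.

**Definition 2.** An *$m$-pumping* of $w$ gives each long block a *period* $c_i\in\{1,\dots,m\}$ and sets $c_i=0$ for the other blocks. It defines the languages

$$P_0=\{\lambda\},\qquad P_i=P_{i-1}\,a_i^{n_i}(a_i^{c_i})^*.$$

It is *valid* if the following hold.

- **(V1)** $P_r\subseteq U$.
- **(V2)** Whenever $c_i=m$, there is $j\ge0$ with $P_i\,a_i^j\subseteq U$.

Condition (V2) reflects the fact that a cycle through all $m$ locations must pass an accepting one.

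## 3 An Algorithm for Minimizing the Number of Locations

Between two events, the gap between the two smallest clocks is constant, so it can serve as a register. When the letter changes, the delay can write any value into this register. While one letter repeats, the value cannot decrease. Locations are therefore needed only for acceptance and for going around one-letter cycles. Section 3.1 turns this idea into an algorithm, Section 3.2 proves that its output is optimal, and Section 3.3 settles the complexity of the problem.

### 3.1 The Algorithm

The algorithm builds a suitable NFA and then encodes it as an ERA. We describe the encoding first.

**Timed Encoding.** Consider an NFA $H$ whose initial state $s_0$ has no incoming transition, and in which each other state $s$ can be entered only by one letter $\mathit{in}(s)$. A *coding* of $H$ consists of sets $L^f\subseteq L$ and, for each state $s$, a *code* $d(s)\in\{0,\dots,D\}$ and a location $\ell(s)\in L$, subject to four conditions.

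- **(E1)** The pair $(d(s),\ell(s))$ determines $s$, and $d(s)=0$ iff $s=s_0$.
- **(E2)** The state $s$ is accepting iff $\ell(s)\in L^f$.
- **(E3)** Distinct $a$-successors of a state have distinct codes.
- **(E4)** If $s\xrightarrow{a}s'$ and $\mathit{in}(s)=a$, then $d(s)\le d(s')$.

Let $J_d$ be the open interval $(2d,2d+1)$. For a valuation $\gamma$ whose two smallest entries, counted with multiplicity, are $y_1\le y_2$, put

$$\mathit{read}(\gamma)=\big\lfloor(\lfloor y_2\rfloor-\lfloor y_1\rfloor)/2\big\rfloor .$$

For each transition $s\xrightarrow{a}s'$ of $H$, define

$$G(s,a,s')=\{\gamma:\ \mathit{read}(\gamma)=d(s)\ \text{ and }\ \min_{b\ne a}\gamma(x_b)\in J_{d(s')}\}.$$

On this set, $\lfloor y_1\rfloor\le2D$ and so $\lfloor y_2\rfloor\le4D+1$. The set is therefore a union of $(4D+2)$-cells. The ERA $\mathit{Enc}(H)$ has locations $L$, initial location $\ell(s_0)$, accepting locations $L^f$, and a transition $(\ell(s),a,g,\ell(s'))$ for each such cell $g\subseteq G(s,a,s')$.

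**The NFA $H_m$ for $m\ge2$.** We combine tails and cycles, as in Chrobak's normal form for unary NFAs [6], with labels that are sets of DFA states, as in the universal automaton [10]. For $a\in\Sigma$, $S\subseteq Q$, $1\le c\le m$ and $n\ge1$, let

$$V(a,S,c,n)=\begin{cases}S\cdot a^n&\text{if }n<N,\\ S\cdot a^n(a^c)^*&\text{if }n\ge N.\end{cases}$$

A *lasso* is a tuple $(a,S,c,e)$ with $e\in\{\bot,1,\dots,N+c-1\}$ such that

- if $e\ne\bot$, then $V(a,S,c,e)\subseteq F$;
- if $c=m$, then $e\ne\bot$ and $e\ge N$.

Each lasso contributes its own states $1,\dots,N+c-1$ to $H_m$. There are $a$-transitions from each of these states to the next, and from the last back to $N$. State $n$ has *value* $V(a,S,c,n)$ and is accepting iff $n=e$.

The initial state $s_0$ has value $\{q_0\}$ and is accepting iff $q_0\in F$. Finally, a state with value $S$ has a $b$-transition to state 1 of every lasso $(b,S,c,e)$, unless it belongs to a lasso with letter $b$ itself. By (1), reading a block $a^n$ in the lasso $(a,S,c,e)$ ends in a state of value $V(a,S,c,n)$, for every $n\ge1$.

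To code $H_m$, number the lassos $\nu=0,1,\dots$. Give $s_0$ the code 0, and give state $n$ of lasso $\nu$ the code $\nu N+\min(n,N)$. Let $L=\{0,\dots,m-1\}$ and $L^f=\{0\}$. Accepting states get location 0. The non-accepting states on the cycle of a lasso get distinct nonzero locations. This is possible because either $c<m$ or the cycle contains an accepting state. All remaining states get location 1.

Two states share a code only if they lie on the cycle of the same lasso, and codes do not decrease along a lasso. Distinct $a$-successors of a state lie in distinct lassos. Thus (E1)–(E4) hold.

**The NFA $H_1$.** Suppose that $M$ is minimal, $U$ is prefix-closed, and all one-letter cycles of $M$ are loops. The states of $H_1$ are a copy $s_0$ of $q_0$ and the accepting states $(q,a)\in F\times\Sigma$. From any copy of $q$, the letter $a$ leads to $(q\cdot a,a)$, provided that $q\cdot a\in F$. This NFA accepts $U$.

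For each $a$, the $a$-transitions are acyclic apart from loops. We can therefore give the states $(q,a)$ pairwise distinct positive codes satisfying (E4). One location, accepting unless $U=\emptyset$, completes the coding.

**Algorithm 1**

> **input:** a DFA $M$ accepting $U$
> **output:** a deterministic ERA with untimed language $U$ and $\mathrm{loc}(U)$ locations
>
> 1. Minimize $M$.
> 2. **if** $U$ is prefix-closed and all one-letter cycles of $M$ are loops **then return** $\mathit{Enc}(H_1)$.
> 3. **for** $m=2,3,\dots$ **do: if** $U\subseteq\mathcal L(H_m)$ **then return** $\mathit{Enc}(H_m)$.

For example, let $\Sigma=\{a,b\}$ and $U=\{a^n: 2\mid n\text{ or }3\mid n\}$. The minimal DFA consists of a 6-cycle and a sink. The NFA $H_2$ rejects $a^9$, because pumping with period 1 or 2 gives $a^{11}\notin U$. The NFA $H_3$ accepts $U$, so three locations are returned. In the resulting ERA, the first delay selects a lasso and the clock $x_b$ remembers the selection. In contrast, $(a^6)^*$ has the same transition graph but admits no period below 6, and six locations are returned.

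### 3.2 Analysis of the Algorithm

We first verify the two constructions, and then show that no ERA does better.

**Lemma 1.** *For every coded NFA $H$, the ERA $\mathit{Enc}(H)$ is deterministic and has untimed language $\mathcal L(H)$.*

*Proof.* Given a location, a letter $a$ and a valuation $\gamma$, condition (E1) leaves at most one state $s$ with that location and with code $\mathit{read}(\gamma)$. The number $\min_{b\ne a}\gamma(x_b)$ determines $d(s')$, and (E3) then determines $s'$. So the ERA is deterministic.

Say that the initial configuration *represents* $s_0$. For $s\ne s_0$, a configuration represents $s$ if its location is $\ell(s)$, the clock $x_{\mathit{in}(s)}$ is 0, and the smallest other clock lies in $J_{d(s)}$.

Let $(\ell(s),\gamma)$ represent $s$. Then $\mathit{read}(\gamma+t)=d(s)$ for every delay $t\ge0$. This is clear for $s_0$. For other states it holds because $\lfloor y+t\rfloor-\lfloor t\rfloor\in\{2d,2d+1\}$ whenever $y\in J_d$. So every step from this configuration comes from a transition $s\xrightarrow{a}s'$ of $H$, and it leads to a configuration representing $s'$.

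Conversely, take any transition $s\xrightarrow{a}s'$ and let $\mu=\min_{b\ne a}\gamma(x_b)$. If $s=s_0$ or $\mathit{in}(s)\ne a$, then $\mu=0$. Otherwise $\mu\in J_{d(s)}$, and $d(s)\le d(s')$ by (E4). In both cases some $t>0$ gives $\mu+t\in J_{d(s')}$, so the ERA can simulate the transition. By induction and (E2), the languages agree. $\square$

All delays used in this proof are positive, so the encoding does not rely on simultaneous events.

**Lemma 2.** *Let $m\ge2$. Then $\mathcal L(H_m)\subseteq U$, and $H_m$ accepts every word that has a valid $m$-pumping.*

*Proof.* The value of any state reached by a word $u$ contains $q_0\cdot u$, and the values of accepting states are subsets of $F$. This gives the inclusion.

Now take a valid $m$-pumping of $w$. The case $w=\lambda$ is immediate. Otherwise put $S_i=q_0\cdot P_i$, and read block $i$ in the lasso $(a_i,S_{i-1},\max(c_i,1),e_i)$. The block ends in a state of value $S_i$. It remains to choose each $e_i$ so that this tuple is a lasso.

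- If $i<r$ and $c_i<m$, take $e_i=\bot$.
- If $i<r$ and $c_i=m$, take $j$ from (V2), and let $e_i$ be the state reached by $a_i^{n_i+j}$. It lies on the cycle and has value $S_i\cdot a_i^j\subseteq F$.
- If $i=r$, let $e_r$ be the state where the block ends. Its value $S_r$ is contained in $F$ by (V1), and it lies on the cycle if $c_r=m$.

The resulting run is accepting. $\square$

**Lemma 3.** *For every $m\ge1$, if $\mathrm{loc}(U)\le m$, then every $w\in U$ has a valid $m$-pumping.*

*Proof.* Take an ERA with at most $m$ locations and untimed language $U$. Let its region automaton have $\rho$ states.

We claim that all states on a one-letter cycle of the region automaton have the same region. Let $a$ be the letter of the cycle. In each of its regions $x_a=0$. The interval of any other clock can only move upwards along an $a$-transition, so it is constant on the cycle. Thus the cell is constant. In one step of the cycle, the clocks other than $x_a$ of value at most $K$ increase by the same amount and keep their integer parts. The order of their fractional parts is therefore preserved, and their comparison with $x_a=0$ is determined by the cell. This proves the claim. It follows that the states of the cycle have pairwise distinct locations.

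Obtain $w'$ from $w$ by lengthening each long block by $\rho\cdot N!$. By (1), $w'\in U$. Fix an accepting run of the region automaton on $w'$. Within each long block $i$, the run traverses a one-letter cycle. Let $c_i$ be its length, so that $1\le c_i\le m$. These periods define languages $P_i$ for $w$ and $P'_i$ for $w'$. By (1), $q_0\cdot P_i=q_0\cdot P'_i$, so it suffices to prove validity for $w'$.

Repeating the chosen cycles independently gives (V1). Suppose $c_i=m$. Then the cycle in block $i$ visits every location, and hence an accepting one, say after $h$ letters of the block. Thus $P'_{i-1}a_i^h(a_i^m)^*\subseteq U$. Let $n'_i\ge h$ be the length of the block. Any $j\ge0$ with $n'_i+j\equiv h\pmod m$ satisfies (V2). $\square$

**Corollary 1.** *Let $M$ be minimal, and let $\kappa$ be the length of its longest one-letter cycle. Then $\mathrm{loc}(U)\le\kappa+1$, and the length of every one-letter cycle of $M$ divides $\mathrm{lcm}(1,\dots,\mathrm{loc}(U))$. In particular, every star-free language is the untimed language of a deterministic ERA with two locations.*

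*Proof.* For $w\in U$, give each long block the length of the cycle, on that block's letter, that $M$ has reached at its end. Then $q_0\cdot P_r=\{q_0\cdot w\}$. This is a valid $(\kappa+1)$-pumping, since (V2) is vacuous. By Lemmas 1 and 2, the deterministic ERA $\mathit{Enc}(H_{\kappa+1})$ has untimed language $U$. Star-free languages have counter-free minimal DFAs [12], so for them $\kappa=1$.

Let $E=\mathrm{lcm}(1,\dots,\mathrm{loc}(U))$. If $ua^nv\in U$ and $n\ge N$, then $ua^{n+E}v\in U$ by Lemma 3. So for every state $q$, the languages accepted from $q\cdot a^N,\ q\cdot a^{N+E},\ q\cdot a^{N+2E},\dots$ form an increasing chain. By (1) the chain is periodic, and hence constant. Minimality gives $q\cdot a^N=q\cdot a^{N+E}$, which proves the divisibility. $\square$

**Theorem 1.** *Let $U\subseteq\Sigma^*$ be regular.*

1. *$\mathrm{loc}(U)=1$ iff $U$ is prefix-closed and all one-letter cycles of its minimal DFA are loops.*
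2. *For $m\ge2$, the following are equivalent: (a) $\mathrm{loc}(U)\le m$; (b) every word of $U$ has a valid $m$-pumping; (c) $U\subseteq\mathcal L(H_m)$.*
3. *Algorithm 1 runs in exponential space and returns a deterministic ERA with untimed language $U$ and exactly $\mathrm{loc}(U)$ locations. Its constants are at most $|\Sigma|\cdot2^{O(N)}$.*

*Proof.* For part 1, a one-location ERA has a prefix-closed language, and Corollary 1 gives the condition on cycles. The converse is Lemma 1 applied to $H_1$.

For part 2, Lemma 3 shows that (a) implies (b), and Lemma 2 shows that (b) implies (c). If (c) holds, then $\mathcal L(H_m)=U$ by Lemma 2, and Lemma 1 gives (a).

Hence the algorithm stops at $m=\mathrm{loc}(U)\le N$ with a correct output. There are at most $|\Sigma|\,2^Nm(N+m)$ lassos, each with fewer than $N+m$ states. This bounds the codes, and thus the constants. Inclusion between NFAs can be tested in space polynomial in their size, which gives the space bound. $\square$

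### 3.3 Complexity of the Problem

With two locations, the periods can be chosen greedily.

**Theorem 2.** *Given a DFA for $U$, whether $\mathrm{loc}(U)\le1$ and whether $\mathrm{loc}(U)\le2$ are decidable in polynomial time.*

*Proof.* Theorem 1(1) settles the first question. For the second, minimize $M$. By Corollary 1, we may reject unless all one-letter cycles have length at most 2. We then have $q\cdot a^{n+2}=q\cdot a^n$ for $n\ge N$.

Let $u_i$ consist of the first $i$ blocks of $w$. The *greedy* pumping of $w$ gives a long block $i$ period 2 if $u_i\in U$ or $u_ia_i\in U$, and period 1 otherwise. We claim that $\mathrm{loc}(U)\le2$ iff the greedy pumping of every $w\in U$ satisfies (V1).

Suppose $\mathrm{loc}(U)\le2$, and take a valid 2-pumping of $w\in U$. By (V2), wherever it uses period 2, so does the greedy pumping. The greedy language $P_r$ is therefore contained in that of the valid pumping, and so in $U$.

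Conversely, suppose that (V1) holds for the greedy pumpings of all words in $U$. Let block $i$ of $w\in U$ have greedy period 2, and choose $j\in\{0,1\}$ with $u_ia_i^j\in U$. The greedy periods of $u_ia_i^j$ are the first $i$ greedy periods of $w$. Condition (V1) for $u_ia_i^j$ thus says $P_ia_i^j\subseteq U$, which is (V2) for $w$. The claim now follows from Theorem 1(2).

To test the condition, search the following graph from the vertex $(q_0,q_0,\bot)$. For $b\ne a$ and $1\le n\le N+1$, the vertex $(q,q',a)$ has an edge to $(q\cdot b^n,\,q'\cdot b^n,\,b)$. If $n\ge N$ and neither $q\cdot b^n$ nor $q\cdot b^{n+1}$ is in $F$, it also has an edge to $(q\cdot b^n,\,q'\cdot b^{n+1},\,b)$. The reachable pairs $(q,q')$ are exactly the pairs $(q_0\cdot w,\,q_0\cdot w')$ with $w'$ in the greedy language $P_r$ of $w$. We accept iff no reachable pair has $q\in F$ and $q'\notin F$. $\square$

With three locations, a block can be pumped with period 2 or with period 3, and neither choice dominates the other. We use this choice as a Boolean variable.

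A *frame system* consists of CNF formulas $\psi_1(Z)$, $\psi_2(Y,Z)$, $\psi_3(Y,Z)$ and $\psi_4(Y,Z)$ over vectors of $k$ Boolean variables. A *schedule* is a word $\tau=\tau_1\cdots\tau_h\in1\{2,3\}^*4$. It defines the formula

$$\Phi_\tau=\psi_1(Z^1)\wedge\bigwedge_{i=2}^{h}\psi_{\tau_i}(Z^{i-1},Z^i).$$

We call $Z^i$ the $i$-th *frame* and $\tau_i$ its *type*.

**Lemma 4.** *It is EXPSPACE-hard to decide whether $\Phi_\tau$ is satisfiable for every schedule $\tau$. This holds even if the clauses of each $\Phi_\tau$ come in pairs $C\vee z_C$ and $\neg z_C$, where $C$ has one to three literals on distinct variables, and the "selector" variable $z_C$ occurs in no other clause.*

*Proof.* We use the standard argument of Meyer and Stockmeyer [13]. Fix a deterministic exponential-space machine and an input. Consider the binary strings that do not encode an accepting computation on this input. An NFA accepts them by guessing an error in the format, in the first or last configuration, or at corresponding positions of consecutive configurations. Besides a control of polynomial size, it needs only counters with polynomially many bits. So its initial states, transitions and final states are described by circuits computable in polynomial time. It accepts all strings iff the machine rejects, and EXPSPACE is closed under complement.

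Let $\psi_1$ say that $Z$ holds an initial state. Let $\psi_2$ and $\psi_3$ say that the state in $Z$ follows from that in $Y$ on input 0 and 1, respectively. Let $\psi_4$ say that $Y$ holds a final state. Adding coordinates to $Z$ for the gate values gives nonempty clauses with at most three literals, on distinct variables. All $\Phi_\tau$ are satisfiable iff the NFA accepts all strings.

Finally, replace each clause $C$ by $C\vee z_C$ and $\neg z_C$, where $z_C$ is a fresh coordinate of $Z$. This preserves satisfiability. $\square$

Fix such a system and two primes $p_0<p_1$. A word over $\{a,b\}$ is *well-formed* if, for some schedule $\tau$, it equals

$$\prod_{i=1}^{h}\prod_{j=1}^{k}a^{n_{ij}}\,b^{\tau_i}\qquad\text{with all }n_{ij}\ge1 .$$

The block $a^{n_{ij}}$ belongs to the $j$-th variable of $Z^i$. A block $a^n$

- is *blank* if both primes divide $n$;
- *shows* the value $v\in\{0,1\}$ if $p_v$ divides $n$ and $p_{1-v}$ does not;
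- is *spoilt* if neither prime divides $n$.

A well-formed word is a *violation* if its non-blank $a$-blocks are exactly those of the variables of some clause of $\Phi_\tau$, and they show the values that falsify this clause. Let $U$ be the set of all words that are not violations.

A DFA for $U$ checks the format and counts the current $a$-block modulo $p_0p_1$. For the frame containing the first shown value and for the next frame, it records their types and up to four shown values with their positions. It enters an accepting sink on a format error, a spoilt block, a fifth shown value, or a value shown in a later frame. Otherwise the record determines whether a well-formed word is a violation. We can thus construct a DFA with $5\le N\le p_0p_1\sigma$ states, where $\sigma\ge2$ is polynomial in $k$ and independent of the primes. The time needed is polynomial in $p_0p_1$ and the size of the system.

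**Lemma 5.** *If every $\Phi_\tau$ is satisfiable, then $\mathrm{loc}(U)\le p_1$. Otherwise $\mathrm{loc}(U)\ge p_0p_1$.*

*Proof.* Suppose first that some $\Phi_\tau$ is unsatisfiable. Let $w$ be the well-formed word with schedule $\tau$ whose $a$-blocks all have length $Np_0p_1$. They are all blank, so $w\in U$. If $\mathrm{loc}(U)<p_0p_1$, Lemma 3 gives a valid pumping of $w$ with all periods below $p_0p_1$.

For each variable $z$, let $c$ be the period of its block. Choose $v$ such that $p_{1-v}\nmid c$, and set $\alpha(z)=v$. Lengthening the block by $p_vc$ makes it show $v$. The assignment $\alpha$ falsifies some clause. Lengthening exactly the blocks of that clause produces a violation in $P_r$, contradicting (V1).

Now suppose that every $\Phi_\tau$ is satisfiable, and let $w\in U$. By Theorem 1(2), it suffices to find a valid $p_1$-pumping of $w$. Give all long $b$-blocks period 1. Then (V2) holds with $j=0$, whatever the other periods are, because every word ending in $a$ is in $U$. It remains to ensure (V1).

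If $w$ is not well-formed, give all long $a$-blocks period 1. The lengths of $a$-blocks do not affect well-formedness, and a long $b$-block rules it out because $N\ge5$. So no word of $P_r$ is well-formed, and (V1) holds.

Let $w$ be well-formed with schedule $\tau$, and let $B$ be the set of variables whose blocks are not blank. We claim that some assignment $\alpha$ agrees with all values shown in $w$ and satisfies every clause whose set of variables contains $B$. There are four cases.

1. *$B$ is empty.* Take a satisfying assignment of $\Phi_\tau$.
2. *$B$ is nonempty and contains no selector.* No clause $\neg z_C$ is concerned, so set all selectors to 1.
3. *$B=\{z_C\}$.* The block of $z_C$ does not show 1, since $w$ is not a violation. Set $z_C=0$ and satisfy $C$, whose blocks are all blank.
4. *$B$ contains $z_C$ and another variable.* Only $C\vee z_C$ can be concerned. If it is, then not all of its variables show falsifying values, since $w$ is not a violation. One of them therefore shows a satisfying value or no value, and we use it to satisfy the clause.

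Consider a variable $z$ with $\alpha(z)=v$. If its block is long, give it period $p_v$ when $z\notin B$, and period $p_{1-v}$ when $z\in B$. Long or not, the block behaves as follows in the words of $P_r$.

- If $z\notin B$, its length remains divisible by $p_v$. So it is blank or shows $v$.
- If $z\in B$, its length is not divisible by $p_{1-v}$ in $w$, and this remains so. So it is spoilt or shows $v$.

If a word of $P_r$ were a violation, its clause would therefore contain all variables of $B$ and be falsified by $\alpha$. The claim excludes this, so (V1) holds. $\square$

**Theorem 3.** *For each fixed $m\ge3$, deciding $\mathrm{loc}(U)\le m$ from a DFA for $U$ is EXPSPACE-complete. For each fixed $0<\varepsilon<1/2$, it is EXPSPACE-hard to compute, from an $N$-state DFA, a number between $\mathrm{loc}(U)$ and $N^{1/2-\varepsilon}\,\mathrm{loc}(U)$. Both lower bounds hold over two letters.*

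*Proof.* Membership in EXPSPACE follows from Theorem 1(3). For hardness, let $p_0=2$ and let $p_1$ be the largest prime not exceeding $m$. Bertrand's postulate gives $p_1\le m<2p_1$, so Lemmas 4 and 5 apply.

For approximation, choose primes of polynomial magnitude with $\sigma^{1/\varepsilon}\le p_0<p_1<2p_0$. Then $N\le2p_0^{2+\varepsilon}$ and $p_0^{\varepsilon}\ge2$, so

$$N^{1/2-\varepsilon}\le\sqrt2\,p_0^{1-\varepsilon}<p_0 .$$

By Lemma 5, the computed number is below $p_0p_1$ iff every $\Phi_\tau$ is satisfiable. $\square$

Since PSPACE $\ne$ EXPSPACE, neither task can be done in polynomial space. It also follows that the constants in Theorem 1 cannot be made much smaller.

**Corollary 2.** *There is $\varepsilon>0$ such that, for infinitely many $N$, some $N$-state DFA over two letters has the following property. Its language $U$ satisfies $\mathrm{loc}(U)\le3$, but every ERA with untimed language $U$ and at most three locations uses a constant above $2^{N^\varepsilon}$.*

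*Proof.* Suppose not. Then, for every $\varepsilon>0$ and all large $N$, we can decide $\mathrm{loc}(U)\le3$ by enumerating the three-location ERAs whose guards are $\lfloor2^{N^\varepsilon}\rfloor$-cells and comparing their region automata with the DFA. This takes space $2^{O(N^\varepsilon)}$. Every problem in EXPSPACE reduces to this one in polynomial time. Choosing $\varepsilon$ small enough for the reduction would place that problem in $\mathrm{SPACE}(2^n)$, contradicting the space hierarchy theorem. $\square$

**Comparison.** By Corollary 1, the DFA learned in the first phase of TL\* can be arbitrarily large while the target has only two locations. A gap of this kind already arises from changing one constant in a fixed ERA. For $K\ge1$, let $\mathcal A_K$ be the deterministic ERA over $\{a,b,f\}$ whose only location is accepting and carries these loops:

| Letters | Guard |
|---|---|
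| $a,b$ | $x_f=0$ |
| $a$ | $x_a=1\wedge x_b=1\wedge x_f=1$ |
| $a,b$ | $x_f\ge2\wedge\min(x_a,x_b)=1$ |
| $f$ | $x_f=K\wedge\min(x_a,x_b)=0$ |

Each condition on a minimum abbreviates two disjoint guards, so there are nine transitions.

The accepted timings of a word $u\in\{a,b\}^*$ are the sequences $0,\dots,0,1,2,\dots,j$ with $j\ge0$ in which the letter at time 1, if any, is $a$. The letter $f$ can follow iff $j=K$. Hence $uf\in\mathit{Untime}(\mathcal A_K)$ iff the $K$-th letter from the end of $u$ is $a$. Any two words of $\{a,b\}^K$ are therefore distinguished by a suffix $b^if$, and every DFA for the untimed language has at least $2^K$ states.

So, when the teacher answers according to the untimed language of the target, the first phase of TL\* cannot meet the $K$-independent polynomial query bound stated in [9]. This complements the observation in [11] that TL\* relies on a teacher who answers according to the syntax of a particular ERA.

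## 4 Conclusion and Future Work

We determined exactly how many locations an untimed language forces on an ERA, and showed how to construct a deterministic ERA with that many. Apart from acceptance, locations are needed only for periodic behaviour within blocks of one letter. Deciding the optimum is easy up to two locations and EXPSPACE-complete from three on.

We leave two questions open. The input DFA is itself an $N$-approximation, so the approximation ratios between $N^{1/2-\varepsilon}$ and $N$ remain to be classified. Also, our encoding fits arbitrarily many events into a bounded time. It would be useful to characterize the optimum when consecutive events must be at least one time unit apart.
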